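# Existence and sharp uniqueness of population-independent equilibria for the environmental index of long-memory decay processes

Claude

*Autonomous unpublished manuscript*

***Abstract***

Yoshioka and Hamagami defined an environmental index for a long-memory population as the equilibrium value of a time-inconsistent control problem. They constructed one equilibrium for constant rates and the relative entropy, assuming that the ratio of uncertainty aversion to decay rate stays below a constant smaller than 1. We study all population-independent equilibria whose logarithm is bounded and continuous in time, for discounts with decreasing impatience. If the discount is integrable, an equilibrium exists for every uncertainty aversion, for bounded time-varying rates, and for a class of convex divergences. For the relative entropy, there is at most one equilibrium when the aversion never exceeds the decay rate, and it is periodic if the rates are. For constant rates, we obtain a necessary and sufficient condition for existence, enclose all equilibria by means of a scalar equation, and find the exact condition for uniqueness under every integrable discount. For gamma-distributed decay rates and proportional aversion, the critical ratio 1 for the relative entropy cannot be increased under any integrable nonexponential discount.

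***Keywords***

Long-memory decay; Environmental index; Time-inconsistent control; Decreasing impatience; Uniqueness of equilibria; Seasonal environment

# 1. Introduction

## 1.1 Background and motivation

A population whose parts disappear at widely different speeds can decay polynomially, as benthic algae do on an uneven riverbed. Its cumulative impact may then be infinite, whereas an exponential discount hides the persistence that one wants to measure. Yoshioka and Hamagami (2026)[1] therefore combined a nonexponential discount with a relative entropy penalty on misspecified jump rates (Jaimungal et al., 2024)[2]. The resulting problem is time-inconsistent, and their index is the value of an equilibrium control (Ekeland and Lazrak, 2006; Björk et al., 2021)[3,4].

Their main result, Proposition 1 in [1], concerns constant rates and a mixture of exponential discounts with a finite mean rate. Under integrability conditions, it constructs a semi-explicit equilibrium when the uncertainty aversion $\eta(r)$ at the decay rate $r$ satisfies

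$$0<\eta(r)/r<\bar c<1. \tag{1}$$

It does not cover larger aversions, and it does not exclude other equilibria with other index values. Periodic environments and generalized divergences are left open in the conclusion of [1].

Uniqueness is a real issue on an infinite horizon. Population-dependent feedback can produce multiple equilibria in deterministic models (Karp, 2007)[5], and even constant proportional policies can be nonunique (Ekeland and Pirvu, 2008)[6]. Huang and Zhou (2021)[7] proved the existence of stationary equilibria for finite Markov chains with compact control sets. Chen et al. (2026)[8] obtained existence and nonexistence results for time-invariant equilibria of linear-quadratic problems, and pointed out that equilibrium values need not be monotone in the horizon. Yoshioka (2026)[9] used generalized divergences for long-memory processes in a static problem of bounding cumulants. These results do not settle the questions left open in [1].

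## 1.2 Aim and contribution

We aim to determine when the index exists and when it is unambiguous. We consider equilibria that may depend on time but not on the population, and that are continuous and bounded away from $0$ and $\infty$ in time for each $r$. This class contains the equilibrium of [1]. For discounts with decreasing impatience, we prove the following.

- **Existence without (1).** If the discount is integrable, an equilibrium exists for every $\eta$. This holds for the time-varying rates and the divergences of **Section 2** (**Proposition 1(a)**).
- **Uniqueness in a varying environment.** For the relative entropy, there is at most one equilibrium if the aversion never exceeds the decay rate. The oscillation of the rates need not be small or slow (**Proposition 1(b)**).
- **The range of the index.** For constant rates, a scalar equation decides existence and bounds all equilibria. If an equilibrium exists, the finite-horizon equilibria converge to the one given by the smallest root (**Proposition 2**).
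- **Sharpness.** For constant rates, we characterize uniqueness under every integrable discount. For the relative entropy, this gives an explicit threshold for $\eta$ (**Proposition 3**).

Several ingredients come from earlier work. The affine form of the index and the scalar equation for the relative entropy are from [1], and a similar equation appears in [6]. Our first-order characterization parallels that of [7]. We use decreasing impatience in the form of Huang and Nguyen-Huu (2018)[10], with which Huang and Zhou (2020)[11] ranked equilibria of stopping problems.

The main new step is the bound (29) on the disagreement between two observers. It gives a global contraction even when the running reward changes sign.

## 1.3 Structure of this paper

**Section 2** describes the dynamics and **Section 3** states the results. **Section 4** applies them to the benthic algae model, and **Section 5** concludes. The proofs are in the **Appendix**.

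# 2. Long-memory process

## 2.1 Model with time-varying rates

Let $p$ be a probability measure on $(0,\infty)$. Let $m:[0,\infty)\to[1,\bar m]$ and $R:[0,\infty)\to[0,\bar R]$ be continuous, with $\bar m,\bar R<\infty$. A state is a Borel function $x:(0,\infty)\to[0,1]$. The population is $X_s=\int x_s(r)p(\mathrm dr)$, where

$$\partial_s x_s(r)=-r m_s\phi_s(r)x_s(r)+R_s\bigl(1-x_s(r)\bigr). \tag{2}$$

Here $\phi>0$ is the distortion of the decay rate. Any continuous modulation between two positive constants can be normalized to $m\ge1$ by rescaling $r$.

By *constant rates* we mean $m\equiv1$ and $R_s\equiv R$, which is the model of [1]. We often omit the argument $r$, and we write

$$\lambda_s=R_s+rm_s\phi_s,\qquad S(t,s)=\exp\Bigl(-\int_t^s\lambda_\tau\,\mathrm d\tau\Bigr). \tag{3}$$

## 2.2 Model uncertainties

Distortions are measured by a function $\ell\in C^2(0,\infty)$ such that

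$$\ell''>0,\qquad \ell(1)=\ell'(1)=0,\qquad \ell'(0+)=-\infty. \tag{4}$$

For $z\ge0$, the unique minimizer of $v\mapsto zv+\ell(v)$ is $\sigma(z)=(\ell')^{-1}(-z)$. The function $\sigma$ is $C^1$ and decreases strictly from $1$ to $0$. The *relative entropy* is the case $\ell(v)=v\ln v-v+1$, for which $\sigma(z)=e^{-z}$.

Given a Borel uncertainty aversion $\eta:(0,\infty)\to(0,\infty)$, the penalty and the net disutility per unit population are

$$L_s=\frac{rm_s}{\eta(r)}\ell(\phi_s),\qquad H_s=1-L_s. \tag{5}$$

# 3. Environmental index

## 3.1 Control-theoretic formulation

Throughout, a *discount* is a continuous nonincreasing function $\Delta:[0,\infty)\to(0,1]$ such that

$$\Delta(0)=1,\qquad \Delta(\infty)=0,\qquad \Delta(u+\tau)\ge\Delta(u)\Delta(\tau). \tag{6}$$

The last inequality is decreasing impatience. By Chebyshev's association inequality, (6) holds for $\Delta(u)=\int e^{-\delta u}\mu(\mathrm d\delta)$ with any probability measure $\mu$ on $(0,\infty)$. No moment of $\mu$ is needed.

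Let $\nu$ be the probability measure with $\nu((u,\infty))=\Delta(u)$. Set

$$I(\lambda)=\int_0^\infty e^{-\lambda u}\Delta(u)\,\mathrm du,\qquad Q(\lambda)=\lambda I(\lambda)=\int(1-e^{-\lambda u})\,\nu(\mathrm du). \tag{7}$$

The function $Q$ increases strictly from $0$ to $1$ on $(0,\infty)$. The discount is *integrable* if $I(0)<\infty$.

For a horizon $T\in(0,\infty]$ and the initial condition $x_t=x$, the objective is

$$\theta(t,x;\phi)=\int\!\!\int_t^T\Delta(s-t)\,x_s(r)H_s(r)\,\mathrm ds\,p(\mathrm dr). \tag{8}$$

The horizon is infinite unless stated otherwise.

A *law* is a Borel function $\phi_s(r)>0$ such that $s\mapsto\ln\phi_s(r)$ is bounded and continuous for $p$-a.e. $r$. The bound may depend on $r$, and laws that agree for a.e. $r$ are identified. A law is *admissible* if, for all $(t,x)$, the integral (8) is finite with $1+L_s$ in place of $H_s$. As in [1], this requires the disutility and the penalty to be finite separately.

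***Definition 1***

*An admissible law $\phi$ is an equilibrium if*

$$\liminf_{\varepsilon\downarrow0}\frac{\theta(t,x;\phi)-\theta(t,x;\phi^\varepsilon)}{\varepsilon}\ge0 \tag{9}$$

*for all $t<T$, all states $x$, and all positive Borel controls $\varphi$ that are locally integrable in time. Here $\phi^\varepsilon$ equals $\varphi$ on $[t,t+\varepsilon)$ and $\phi$ afterwards. The associated environmental index is $V_t(x)=\theta(t,x;\phi)$.*

Admissibility at time $t+\varepsilon$ ensures that $\theta(t,x;\phi^\varepsilon)$ is well defined in $[-\infty,\infty)$. Since (2) is deterministic, a feedback deviation acts along its trajectory as a time-dependent control. Hence a time-independent equilibrium is also an equilibrium in the sense of [1].

## 3.2 Equilibrium equation

For fixed $r$, consider

$$A_t=\int_t^T\Delta(s-t)S(t,s)H_s\,\mathrm ds,\qquad \phi_s=\sigma(\eta A_s). \tag{10}$$

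A *solution* of (10) always means a bounded, continuous, nonnegative function $A$.

***Lemma 1***

*An admissible law is an equilibrium if and only if, for a.e. $r$, it equals $\sigma(\eta A)$ for a solution $A$ of (10). In this case $V_t(x)=\int A_t\,x\,\mathrm dp+V_t(0)$. For $T<\infty$, equation (10) has exactly one solution $A^T$, and there is exactly one equilibrium.*

For constant rates and $A\ge0$, put

$$\lambda(A)=R+r\sigma(\eta A),\qquad H(A)=1-\frac r\eta\ell(\sigma(\eta A)),\qquad F(A)=H(A)I(\lambda(A)). \tag{11}$$

The constant solutions of (10) are the roots of $F(A)=A$. With the convention $\inf\emptyset=\infty$, define

$$\underline A=\inf\{A\ge0:F(A)\le A\},\qquad \overline A=\sup\{A\ge0:F(A)\ge A\}. \tag{12}$$

Since $F(0)>0$, these are the smallest and the largest root whenever they are finite. Solving (2) shows that the index of a time-independent equilibrium is

$$V(x)=\int\Bigl\{A\,x+\frac{R}{\lambda(A)}\bigl(H(A)I(0)-A\bigr)\Bigr\}\,\mathrm dp, \tag{13}$$

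where the second term is absent if $R=0$. We write $\underline V$ and $\overline V$ for the indices given by $\underline A$ and $\overline A$.

## 3.3 Proper solutions

The first proposition allows time-varying rates.

***Proposition 1***

*(a) If the discount is integrable, an equilibrium exists for every $\eta$ and every $\ell$ satisfying (4). If $\inf_sR_s>0$, integrability is also necessary for existence.*

*(b) Consider the relative entropy and any discount, and assume $\eta(r)\le r$ a.e. Then, for a.e. $r$, equation (10) has exactly one solution $A$, and $A^T\to A$ locally uniformly as $T\to\infty$. Hence there is at most one equilibrium, namely $e^{-\eta A}$. If $m$ and $R$ have a common period, so does $A$. If they are constant, so is $A$.*

*(c) Under the assumptions of (b) with $R\equiv0$, the equilibrium exists if and only if*

$$\int I(r)\,p(\mathrm dr)<\infty. \tag{14}$$

For constant rates, the equilibria can be described at every level of aversion.

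***Proposition 2***

*Assume constant rates. Let $\eta$ be arbitrary and let $\ell$ satisfy (4).*

*(a) Every solution of (10) satisfies $\underline A\le A_t\le\overline A$ for all $t$. Moreover, $A_t^T\uparrow\underline A$ as $T\to\infty$.*

*(b) If $R>0$, an equilibrium exists if and only if $I(0)<\infty$. If $R=0$, an equilibrium exists if and only if $\underline A<\infty$ a.e. and $\int I(\lambda(\underline A))\,\mathrm dp<\infty$. When one exists, $\sigma(\eta\underline A)$ is an equilibrium, and the finite-horizon indices converge to $\underline V(x)$ for every $x$.*

*(c) Let $I(0)<\infty$. Then $\sigma(\eta\overline A)$ is also an equilibrium, and every equilibrium satisfies $\underline V(x)\le V_t(x)\le\overline V(x)$. The equilibrium is unique if $\underline A=\overline A$ a.e., and otherwise $\underline V(1)<\overline V(1)$. If $p$ has no atoms, each point of $[\underline V(x),\overline V(x)]$ is the index at $x$ of a time-independent equilibrium.*

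The last proposition locates the boundary of uniqueness. For constant rates, let

$$J=\{A>0:A\lambda(A)<H(A)\},\qquad E(A)=\frac{A\lambda(A)}{H(A)}\quad(A\in J).$$

***Proposition 3***

*Assume constant rates.*

*(a) For $\ell$ satisfying (4), the following are equivalent.*

1. *The equilibrium is unique for every integrable discount.*
2. *The equilibrium is unique for every mixture of two exponential discounts.*
3. *For a.e. $r$, the function $E$ is nondecreasing on $J$.*

*If they hold, there is at most one equilibrium for every discount.*

*(b) For the relative entropy, these conditions hold if and only if $\eta(r)\le\eta_*(r)$ a.e., where*

$$\eta_*(r)=r+\inf\Bigl\{\frac{y\,[R(1+z+z^2)+y]}{(z-1)y-R}\;:\;z>1,\ y=re^{-z},\ (z-1)y>R\Bigr\}. \tag{15}$$

*In particular, $\eta_*(r)=r$ if $R=0$, and $\eta_*(r)=\infty$ exactly when $r\le e^2R$.*

*In (c) and (d), consider the relative entropy with $\eta(r)=cr$, and assume that $p$ gives positive mass to every open subinterval of $(0,\infty)$.*

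*(c) For every $R\ge0$ and every integrable nonexponential discount, there is $c_0>1$ such that $\underline V(1)<\overline V(1)$ for all $c\in(1,c_0)$.*

*(d) If $R=0$ and $\inf_{u\ge0}(1+u)\Delta(u)>0$, there is no equilibrium for any $c>1$.*

***Remark 1*** In the setting of [1], $I(\lambda)=\int(\delta+\lambda)^{-1}\mu(\mathrm d\delta)$. The equation $F(A)=A$ is then Eq. (36) of [1], and (13) is the index given by Eqs. (27) and (33) there. The conditions (14) and $I(0)<\infty$ are Eqs. (31) and (32) there. Thus the formulae of [1] give an equilibrium for every admissible choice of roots, without (1). For $\eta\le r$, that equilibrium is unique among laws, and the integrability conditions of [1] are necessary as well as sufficient.

***Remark 2*** The threshold depends on the divergence. For the reverse relative entropy $\ell(v)=v-1-\ln v$, we have $\sigma(z)=1/(1+z)$. Then $A\lambda(A)$ increases and $H(A)$ decreases, so the conditions of **Proposition 3(a)** hold for every $\eta$.

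# 4. Application

## 4.1 Problem setting

The benthic algae model of [1] uses the relative entropy and $\eta(r)=cr$. The measure $p$ is a gamma distribution with shape $\alpha_r$ and scale $\beta_r$, and $\Delta(u)=(1+\beta_\delta u)^{-\alpha_\delta}$. This discount is integrable if and only if $\alpha_\delta>1$. Moreover,

$$\int I(r)\,p(\mathrm dr)=\int_0^\infty(1+\beta_\delta u)^{-\alpha_\delta}(1+\beta_ru)^{-\alpha_r}\,\mathrm du,$$

so (14) means $\alpha_r+\alpha_\delta>1$.

## 4.2 Results and discussion

**Propositions 1–3** give **Table 1**. Of these statements, [1] provides existence for $c<1$.

**Table 1.** Equilibria of the gamma model with constant rates.

| Case | $0<c\le1$ | $c>1$ |
|---|---|---|
| $\alpha_\delta>1$, $R\ge0$ | Exactly one | At least one; for $c$ near $1$, the values $V(1)$ fill a nondegenerate interval |
| $\alpha_\delta\le1$, $R=0$ | Exactly one if $\alpha_r+\alpha_\delta>1$, otherwise none | None |
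| $\alpha_\delta\le1$, $R>0$ | None | None |

The column $c\le1$ remains valid for time-varying rates, with $R>0$ read as $\inf_sR_s>0$. In particular, seasonal rates yield a unique, periodic index when $\alpha_\delta>1$ and $c\le1$.

**Proposition 3(c)** does not quantify the gap $\overline V(1)-\underline V(1)$, which may be very small in the gamma model. In other models it is large. Take the relative entropy, $p$ concentrated at $r=1$, $R=0$, $\eta=2$, and

$$\Delta(u)=0.15e^{-u/1000}+0.85e^{-1000u}.$$

Here $1/2\le H\le1$. Therefore

$$F(1/2)\le0.15e+0.00085<\tfrac12,\qquad F(74)\ge\frac{0.075}{0.001+e^{-148}}>74.$$

Hence $\underline V(1)<1/2$ while $\overline V(1)>74$.

# 5. Conclusion

For an integrable discount, the restriction (1) is unnecessary for the existence of the index. Its role is to ensure uniqueness. For the relative entropy, uniqueness among laws extends to $\eta=r$ and to time-varying rates, and it can fail immediately beyond that value. For constant rates, the long-horizon limit selects a definite index whenever an equilibrium exists.

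Our uniqueness and nonexistence statements do not cover population-dependent feedback, or distortions whose logarithm is unbounded in time. Nonlinear population dynamics also remain open.

# Appendix

## A1. Auxiliary results

Fix $r$. For a law with horizon $T$ and $t\le s$, define

$$a(t,s)=\int_s^T\Delta(\tau-t)S(s,\tau)H_\tau\,\mathrm d\tau,\qquad A_t=a(t,t).$$

These functions are bounded and continuous, because $H$ is bounded and $\lambda$ is bounded away from zero. The disagreement between the observers at times $t$ and $s$ is

$$\Gamma(t,s)=a(t,s)-\Delta(s-t)A_s=\int_s^T\bigl[\Delta(\tau-t)-\Delta(s-t)\Delta(\tau-s)\bigr]S(s,\tau)H_\tau\,\mathrm d\tau. \tag{16}$$

By (6) and the monotonicity of $\Delta$,

$$0\le\Delta(\tau-t)-\Delta(s-t)\Delta(\tau-s)\le\Delta(s-t)\bigl(1-\Delta(\tau-s)\bigr). \tag{17}$$

Writing $\Delta(u)=\nu((u,\infty))$ and using Fubini's theorem, we also have

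$$\begin{aligned}\int_t^T\Delta(s-t)S(t,s)\lambda_s\,\mathrm ds&\le Q(\sup\lambda),\\ \int_t^T\bigl(1-\Delta(s-t)\bigr)S(t,s)\lambda_s\,\mathrm ds&\le1-Q(\inf\lambda).\end{aligned} \tag{18}$$

For a solution of (10) we have $\phi\le1$, so the first integral is at most $q=Q(\bar R+\bar mr)<1$.

***Lemma A1***

*For any law and $t\le t'$,*

$$|A_{t'}-a(t,t')|\le(t'-t)\sup|H|,\qquad S(t,t')A_{t'}\le A_t+\int_t^{t'}S(t,s)L_s\,\mathrm ds. \tag{19}$$

*Moreover, $A$ is Lipschitz with constant $2\sup|H|+\sup\lambda\,\sup|A|$, and $\dot A\le\lambda A+L$ a.e.*

**Proof.** Put $\varepsilon=t'-t$. The function $\Delta(u)-\Delta(u+\varepsilon)$ is nonnegative, and its integral over $(0,\infty)$ is $\int_0^\varepsilon\Delta$. This gives the first inequality. Since $H\le1$, it also gives $a(t,t')\ge A_{t'}-\int_0^\varepsilon\Delta$. Next,

$$A_t=\int_t^{t'}\Delta(s-t)S(t,s)H_s\,\mathrm ds+S(t,t')a(t,t').$$

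The integral is at least $S(t,t')\int_0^\varepsilon\Delta-\int_t^{t'}S(t,s)L_s\,\mathrm ds$, which proves the second inequality. The same decomposition and the first inequality give the Lipschitz bound. Differentiating the second inequality at $t'=t$ gives $\dot A\le\lambda A+L$. □

***Lemma A2***

*Let $\tilde\phi$ be a law, and mark its quantities by a tilde. Let $\phi$ be a control on a bounded interval $[t,t']$ within the horizon of $\tilde\phi$, and let $x_t=\tilde x_t$. Put*

$$G_s=\Delta(s-t)(\tilde L_s-L_s)+(\tilde\lambda_s-\lambda_s)\tilde a(t,s).$$

*Then*

$$\int_t^{t'}\Delta(s-t)S(t,s)H_s\,\mathrm ds+S(t,t')\tilde a(t,t')-\tilde A_t=\int_t^{t'}S(t,s)G_s\,\mathrm ds, \tag{20}$$

$$\int_t^{t'}\Delta(s-t)(x_sH_s-\tilde x_s\tilde H_s)\,\mathrm ds+(x_{t'}-\tilde x_{t'})\tilde a(t,t')=\int_t^{t'}x_sG_s\,\mathrm ds. \tag{21}$$

*If $\tilde\phi=\sigma(\eta\tilde A)$, then*

$$G_s=(\tilde\lambda_s-\lambda_s)\tilde\Gamma(t,s)-\Delta(s-t)W_s,\qquad W_s=L_s-\tilde L_s+(\lambda_s-\tilde\lambda_s)\tilde A_s\ge0. \tag{22}$$

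**Proof.** We have $\partial_s\tilde a(t,s)=\tilde\lambda_s\tilde a(t,s)-\Delta(s-t)\tilde H_s$. Differentiate $S(t,s)\tilde a(t,s)$ and $(x_s-\tilde x_s)\tilde a(t,s)$ in $s$, and integrate over $[t,t']$. This gives (20) and (21), where both sides are $-\infty$ if $L$ is not integrable. Formula (22) follows from (16), and $W\ge0$ is the minimizing property of $\sigma$. □

Let $j(z)=\inf_{v>0}\{zv+\ell(v)\}$. This function is nondecreasing and concave, with $j(0)=0$. It is finite, hence continuous, on the interval $(-\ell'(2),\infty)$, which contains $[0,\infty)$. For every control and every $M\ge0$,

$$L_s+\lambda_sM\ge\frac{rm_s}\eta j(\eta M)\ge\frac r\eta j(\eta M). \tag{23}$$

***Lemma A3***

*Let $A$ solve (10) with any horizon.*

*(a) We have $rm_s\phi_sA_s+L_s\le m_s$. In particular, $L\le\bar m$ and $|H|\le\bar m$. For constant rates, $H\ge0$ and $0\le\Gamma(t,s)\le A_s$.*

*(b) Let $M=\sup A$. Suppose that $0<\kappa\le\lambda_s$, $b\ge0$, and $H_s\le b+(\lambda_s-\kappa)M$ for all $s$. Then $M\le bI(\kappa)$.*

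**Proof.** (a) The left side equals $m_s(r/\eta)j(\eta A_s)$. The claim is clear if $(r/\eta)j<1$ everywhere. Otherwise, choose $M_0$ with $(r/\eta)j(\eta M_0)=1$. Then (23) gives $H\le\lambda M_0$, so $A\le M_0$ by (18), and the claim follows. When $H\ge0$, (16) and (17) give $0\le\Gamma(t,s)\le a(t,s)\le A_s$.

(b) Let $k(u)=b\int_0^\infty\Delta(u+\tau)e^{-\kappa\tau}\mathrm d\tau$. Then $k(0)=bI(\kappa)$ and $k'=\kappa k-b\Delta$. By (6), $k(u)\ge\Delta(u)k(0)\ge0$. Integrating the derivative of $S(t,s)k(s-t)$ gives

$$k(0)\ge\int_t^T\Delta(s-t)S(t,s)\bigl[b+(\lambda_s-\kappa)k(0)\bigr]\mathrm ds.$$

Suppose that $M>k(0)$. Subtracting this inequality from (10) and using (18) gives $A_t-k(0)\le q\,(M-k(0))$. Taking the supremum over $t$ contradicts $q<1$. □

***Lemma A4***

*For $T<\infty$, equation (10) has a unique solution $A^T$, which is Borel in $(t,r)$. If $\sup_{T,t}A_t^T<\infty$, then every sequence $T_n\to\infty$ has a subsequence along which $A^{T_n}$ converges locally uniformly to an infinite-horizon solution.*

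**Proof.** Replace $\phi_s$ in (10) by $\sigma(\eta\min\{\max\{A_s,0\},T\})$. The resulting map $\mathcal T$ on $C[0,T]$ satisfies

$$|\mathcal TA-\mathcal TA'|(t)\le K\int_t^T|A_s-A'_s|\,\mathrm ds$$

for a constant $K$. Picard iteration gives a unique fixed point, which is Borel in $(t,r)$.

Since $H\le1$, both this fixed point and any solution of (10) are at most $T$. Suppose that the fixed point has $A_t<0$, and let $t'\le T$ be its next zero. On $[t,t']$ we have $L=0$, so (19) gives $A_t\ge0$, a contradiction. The truncation is therefore inactive.

Under the uniform bound, the functions $A^T$ are equi-Lipschitz by **Lemmas A1** and **A3**, and the rates $\lambda$ are uniformly bounded away from zero. The Arzelà–Ascoli theorem and dominated convergence in (10) give the last claim. □

## A2. Proofs

### Proof of Lemma 1

**Step 1: Necessity**

Let $\phi$ be an equilibrium. Fix rational numbers $t<T$ and $v>0$, and take $x\equiv1$. Let $N$ be a Borel set on which $r$, $1/r$, $r/\eta(r)$ and $\sup_s|\ln\phi_s(r)|$ are bounded. Deviate to $v$ on $N$ and keep $\phi$ elsewhere.

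Apply (21) with the equilibrium in the role of $\tilde\phi$. Dominated convergence and (9) give

$$\int_N\frac{rm_t}{\eta}\bigl[\eta A_t\phi_t+\ell(\phi_t)-\eta A_tv-\ell(v)\bigr]\mathrm dp\le0.$$

Countably many such sets cover almost all $r$, and their Borel subsets are of the same type. Hence the bracket is nonpositive a.e. By continuity, for a.e. $r$ and all $t$, the number $\phi_t$ minimizes $v\mapsto\eta A_tv+\ell(v)$.

Comparing with $v=1$ and using **Lemma A1** gives $\dot A_s\le(R_s+rm_s)A_s$. If $A_t<0$, then $A_s\le A_te^{r(s-t)}$ for $s\ge t$. This contradicts boundedness if $T=\infty$, and $A_T=0$ if $T<\infty$. Thus $A\ge0$ and $\phi=\sigma(\eta A)$.

**Step 2: Sufficiency for a fixed $r$**

Let $\phi=\sigma(\eta A)$ be admissible, where $A$ solves (10). Let $d_\varepsilon(r)$ be the contribution of $r$ to $\theta(t,x;\phi^\varepsilon)-\theta(t,x;\phi)$. It equals the left side of (21) with $t'=t+\varepsilon$ and with $(\phi^\varepsilon,\phi)$ in the roles of $(\phi,\tilde\phi)$.

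Put $\zeta_s=\eta a(t,s)/\Delta(s-t)$. For any deviation,

$$G_s\le\frac{rm_s}{\eta}\Delta(s-t)\bigl[\ell(\phi_s)+\zeta_s\phi_s-j(\zeta_s)\bigr].$$

The right side tends to $0$ as $s\downarrow t$, because $\zeta_s\to\eta A_t$. Therefore $\limsup_{\varepsilon\downarrow0}d_\varepsilon(r)/\varepsilon\le0$.

**Step 3: A bound that is uniform in $r$**

Since $H\ge1-\bar m$, the integral on the left side of (21) is at most $\bar m\varepsilon$. The difference $\xi$ between the perturbed and unperturbed states satisfies $\xi_t=0$, $|\xi|\le1$, and $\dot\xi\le-\lambda\xi+rm\phi$. Hence

$$\xi_{t'}\le\int_t^{t'}S(s,t')\,rm_s\phi_s\,\mathrm ds.$$

We now use (19), the inequality $\int_t^\tau S(s,\tau)\lambda_s\,\mathrm ds\le1$, and **Lemma A3(a)**:

$$\begin{aligned}\xi_{t'}A_{t'}&\le\int_t^{t'}rm_s\phi_s\Bigl(A_s+\int_s^{t'}S(s,\tau)L_\tau\,\mathrm d\tau\Bigr)\mathrm ds\\&\le\int_t^{t'}(rm_s\phi_sA_s+L_s)\,\mathrm ds\le\bar m\varepsilon.\end{aligned}$$

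By (19), replacing $A_{t'}$ with $a(t,t')$ adds at most $\bar m\varepsilon$. Thus $d_\varepsilon(r)/\varepsilon\le3\bar m$. The reverse Fatou lemma and **Step 2** give (9).

The formula for $V_t$ holds because $x_s$ is affine in $x$ with slope $S(t,s)$. For $T<\infty$, the law $\sigma(\eta A^T)$ is admissible because $L\le\bar m$. **Lemma A4** completes the proof. □

### Proof of Proposition 1

**Step 1: Existence for an integrable discount**

Every solution, with any horizon, is at most $I(0)$. By **Lemma A4**, an infinite-horizon solution exists for each parameter pair $(r,\eta)\in(0,\infty)^2$.

Equip $C[0,\infty)$ with locally uniform convergence. By dominated convergence, the set of triples $(r,\eta,A)$ solving (10) is closed in $(0,\infty)^2\times C[0,\infty)$. Its sections are nonempty, bounded and equi-Lipschitz, hence compact.

A Borel subset of a product of Polish spaces with nonempty $\sigma$-compact sections has a Borel selector (the Arsenin–Kunugui theorem; Theorem 18.18 in Kechris (1995)[12]). Evaluating a selector at $(r,\eta(r))$ gives a law. Its admissibility integral is at most $(1+\bar m)I(0)$, so it is an equilibrium by **Lemma 1**.

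Conversely, let $R_*=\inf_sR_s>0$. An equilibrium has $\phi\le1$. Starting from $x\equiv1$, we therefore have $x_s\ge R_*/(R_*+\bar mr)$ for all $s$. Admissibility forces $I(0)<\infty$. This proves (a).

**Step 2: An a priori bound**

From now on, consider the relative entropy with $\eta\le r$. Then $j(z)=1-e^{-z}$. For a solution with any horizon, put

$$M=\sup A,\qquad Z=\eta M,\qquad \kappa=re^{-Z}.$$

We have $\lambda\ge\kappa$. By (23) and $\eta\le r$,

$$H_s\le1-\frac{r-\kappa}{\eta}+\lambda_sM\le\frac{\kappa(1+Z)}{\eta}+(\lambda_s-\kappa)M.$$

**Lemma A3(b)** gives $Z\le(1+Z)Q(\kappa)$, that is,

$$(1+Z)\bigl(1-Q(\kappa)\bigr)\le1. \tag{24}$$

Since $\kappa\le r$, it follows that

$$Z\le\frac{Q(r)}{1-Q(r)} \tag{25}$$

for every horizon. By **Lemma A4**, an infinite-horizon solution exists.

**Step 3: The disagreement between observers**

Let $A$ be an infinite-horizon solution, and write $H^\pm$ for the positive and negative parts of $H$. Since $\eta\le rm_s$,

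$$\eta H_s=\eta-rm_s+rm_s\phi_s(1+\eta A_s)\le(1+Z)\lambda_s.$$

By (18) and (24),

$$\eta\int_s^\infty\bigl(1-\Delta(\tau-s)\bigr)S(s,\tau)H_\tau^+\,\mathrm d\tau\le1. \tag{26}$$

To treat $H^-$, introduce the bounded undiscounted value $U_s=\int_s^\infty S(s,\tau)H_\tau\,\mathrm d\tau$. Fubini's theorem gives the renewal equation

$$U_s-A_s=\int_s^\infty\bigl(1-\Delta(\tau-s)\bigr)S(s,\tau)H_\tau\,\mathrm d\tau=\int S(s,s+u)U_{s+u}\,\nu(\mathrm du). \tag{27}$$

The last kernel has mass at most $1-Q(\kappa)<1$, and $A\ge0$. If $\inf U<0$, then (27) would give $\inf U\ge(1-Q(\kappa))\inf U>\inf U$. Hence $U\ge0$, and the middle expression in (27) is nonnegative. Together with (26), this yields

$$\eta\int_s^\infty\bigl(1-\Delta(\tau-s)\bigr)S(s,\tau)H_\tau^-\,\mathrm d\tau\le1. \tag{28}$$

By (16), (17), (26) and (28), $\eta\Gamma(t,s)$ is the difference of two numbers in $[0,\Delta(s-t)]$. Therefore

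$$\eta\,|\Gamma(t,s)|\le\Delta(s-t). \tag{29}$$

**Step 4: Contraction**

Let $A$ and $\tilde A$ be infinite-horizon solutions, and put $w=\eta(A-\tilde A)$. Then $\tilde\phi=\phi e^w$, and

$$\tilde\lambda-\lambda=rm\phi\,(e^w-1),\qquad \eta W=rm\phi\,(e^w-1-w).$$

For every real $w$,

$$|e^w-1|-(e^w-1-w)\le|w|.$$

Indeed, equality holds for $w\ge0$. For $w<0$, use $1-e^w\le|w|$ and $e^w-1-w\ge0$. Hence (22) and (29) give

$$\eta G_s\le\Delta(s-t)\lambda_s|w_s|.$$

Let $t'\to\infty$ in (20) and use (18). We obtain $w_t\le q\sup|w|$. Exchanging $A$ and $\tilde A$ gives $\sup|w|\le q\sup|w|$, so $w=0$.

Uniqueness, (25) and **Lemma A4** imply that the whole family $A^T$ converges to $A$. In particular, $A$ is Borel in $(t,r)$. If a time shift preserves $m$ and $R$, it maps solutions to solutions and thus preserves $A$. With **Lemma 1**, this proves (b).

**Step 5: Admissibility without growth**

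Let $R\equiv0$, so that $x_s=S(t,s)x$. Since $0\le L\le\bar m$ and $\kappa\le\lambda\le\bar mr$, the admissibility integral for $x\equiv1$ lies between $\int I(\bar mr)\,\mathrm dp$ and $(1+\bar m)\int I(\kappa)\,\mathrm dp$.

Because $Q$ increases, $I(\bar mr)\ge I(r)/\bar m$. So (14) is necessary.

If $\kappa\ge1$, then $I(\kappa)\le I(1)$. If $\kappa<1$, then (24) gives $Z\le Z_1=Q(1)/(1-Q(1))$, and so

$$I(\kappa)=Q(\kappa)/\kappa\le e^{Z_1}I(r).$$

Thus (14) is also sufficient, which proves (c). □

### Proof of Proposition 2

**Step 1: Lower bound**

Let $A=A^T$ with $T<\infty$, and let $\tilde A$ be a solution with horizon at least $T$. By **Lemma A3(a)**, $\tilde a\ge0$, and $\tilde\Gamma$ is nonnegative and bounded. The function $\sigma$ is decreasing and locally Lipschitz. Hence (20) and (22) with $t'=T$ give

$$A_t-\tilde A_t\le K\int_t^T(A_s-\tilde A_s)^+\,\mathrm ds$$

for a constant $K$. Gronwall's inequality yields $A^T\le\tilde A$ on $[0,T]$.

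In particular, $A_0^T$ is nondecreasing in $T$. By uniqueness, $A_t^T=A_0^{T-t}$, so $A^T_t$ increases to a limit that does not depend on $t$. This limit lies below every infinite-horizon solution, including every root of $F(A)=A$. If the limit is finite, it is itself a root by **Lemma A4**. If it is infinite, there is no root. In both cases it equals $\underline A$.

**Step 2: Upper bound**

Let $A$ be a solution and $M=\sup A$. Then $\lambda_s\ge\lambda(M)$, and $H(M)\ge0$ by **Lemma A3(a)** and continuity. The minimizing property of $\sigma(\eta M)$ gives

$$H_s\le H(M)+\bigl(\lambda_s-\lambda(M)\bigr)M.$$

By **Lemma A3(b)**, $M\le F(M)$. Thus $M\le\overline A$, which completes (a).

**Step 3: Existence and convergence of the index**

Suppose that an equilibrium exists. By (a), $\underline A<\infty$ a.e., and $\underline A$ is Borel as a limit of $A_0^T$. The law $\sigma(\eta\underline A)$ has a decay rate at least as large as that of the given equilibrium, so its population is no larger. Since $L\le1$, this law is admissible, and hence it is an equilibrium.

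For $R=0$, admissibility of this law means $\int I(\lambda(\underline A))\,\mathrm dp<\infty$. For $R>0$, the existence criterion is **Proposition 1(a)**.

The finite-horizon populations are at most the population under $\sigma(\eta\underline A)$, and $0\le H\le1$. Dominated convergence in (8) completes (b).

**Step 4: Range of the index**

Let $I(0)<\infty$. Then $F\le I(0)$, so $\underline A\le\overline A\le I(0)$. The function $\overline A$ is Borel, because for $0\le b\le I(0)$ the inequality $\overline A\ge b$ is equivalent to $\max_{b\le A\le I(0)}(F(A)-A)\ge0$. Every Borel choice of roots gives an admissible law, hence an equilibrium.

If two equilibria satisfy $A\le\tilde A$, then $\tilde\lambda\le\lambda$, and $G\le0$ by (22). Let $t'\to\infty$ in (21), noting that $\tilde a(t,t')\to0$. This gives $V_t(x)\le\tilde V_t(x)$. Together with (a), it proves $\underline V\le V_t\le\overline V$.

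If $\underline A=\overline A$ a.e., the equilibrium is unique by (a). Otherwise,

$$\overline V(1)-\underline V(1)=\int(\overline A-\underline A)\,\mathrm dp+\overline V(0)-\underline V(0)>0.$$

Finally, use $\overline A$ for $r\le\rho$ and $\underline A$ for $r>\rho$. If $p$ has no atoms, the resulting index is continuous in $\rho\in[0,\infty]$ and joins $\underline V(x)$ to $\overline V(x)$. □

### Proof of Proposition 3

**Step 1: The criterion (a)**

The function $H(A)-A\lambda(A)=1-RA-(r/\eta)j(\eta A)$ is nonincreasing and equals $1$ at $0$. So $J$ is an open interval with left endpoint $0$. For $A>0$ outside $J$, we have $F(A)\le AQ(\lambda(A))<A$. On $J$,

$$F(A)-A=\frac{H(A)}{\lambda(A)}\bigl[Q(\lambda(A))-E(A)\bigr]. \tag{30}$$

If $E$ is nondecreasing, the bracket is strictly decreasing, and hence $\underline A=\overline A$. By **Proposition 2**, there is then at most one equilibrium for every discount, and exactly one for an integrable discount. Thus 3 implies 1, and clearly 1 implies 2.

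Suppose that 3 fails. By continuity, there are rationals $0<A_1<A_2$ and $\omega\in(0,1)$ such that

$$A_2\in J,\qquad E(A_1)>\omega>E(A_2)$$

on a set of positive $p$-measure. For the discounts $\Delta_n(u)=\omega e^{-u/n}+(1-\omega)e^{-nu}$, we have $Q_n(\lambda)\to\omega$ for each $\lambda>0$. By (30), for some $n$ we have $F(A_1)<A_1$ and $F(A_2)>A_2$ on a set of positive measure. There $\underline A<\overline A$, so 2 fails.

**Step 2: The threshold (b)**

Put $z=\eta A$ and $y=re^{-z}$. Then

$$\eta H=\eta-r+(1+z)y,\qquad E=\frac{z(R+y)}{\eta H}.$$

Differentiation gives $\mathrm dE/\mathrm dz=P/(\eta H)^2$, where

$$\begin{aligned}P&=y\bigl[R(1+z+z^2)+y\bigr]-(\eta-r)\bigl[(z-1)y-R\bigr]\\&=z(R+y)^2-\eta\,(H-A\lambda)\bigl[(z-1)y-R\bigr].\end{aligned}$$

The second line shows that, at a point where $P<0$, we have $A\in J$ if and only if $(z-1)y>R$. Hence $E$ fails to be nondecreasing on $J$ exactly when $P<0$ at some $z$ with $(z-1)y>R$. By the first line, this means $\eta>\eta_*(r)$.

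If $R=0$, the fraction in (15) is $y/(z-1)$, whose infimum is $0$. The set in (15) is empty exactly when $\max_z(z-1)re^{-z}=re^{-2}\le R$.

**Step 3: Multiplicity (c)**

Define the effective discount rate $\psi(\lambda)=1/I(\lambda)-\lambda>0$. A continuous discount with equality everywhere in (6) is exponential. So, for a nonexponential discount,

$$-I'(\lambda)=\int_0^\infty\!\!\int_0^\infty\Delta(u+\tau)e^{-\lambda(u+\tau)}\,\mathrm du\,\mathrm d\tau>I(\lambda)^2,$$

and therefore $\psi'>0$. With $\eta=cr$ and $y=re^{-\eta A}\in(0,r]$,

$$\frac{\eta\,(F(A)-A)}{I(R+y)}=(c-1)r+y-k(y)\ln\frac ry,\qquad k(y)=R+\psi(R+y). \tag{31}$$

Choose $k_0\in(k(1),k(2))$. There is $r_0>2$ such that, for all $r\ge r_0$,

$$k_0\ln r+2-k(2)\ln(r/2)<0<k_0\ln r+1-k(1)\ln r.$$

Set $c_0=1+k_0(\ln r_0)/r_0$. For each $c\in(1,c_0)$, there is $r>r_0$ with $(c-1)r=k_0\ln r$. At this $r$, the expression (31) is negative for $y=2$ and positive for $y=1$. By continuity, the same holds on an open interval of values of $r$.

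Since $y$ decreases in $A$, we have $\underline A<\overline A$ on that interval. It has positive $p$-measure, so **Proposition 2(c)** proves (c).

**Step 4: Nonexistence (d)**

Let $b=\inf_u(1+u)\Delta(u)>0$ and $r\ge1$. Restricting the integral in (7) to $[0,1/y]$ gives $I(y)\ge(b/e)\ln(1+1/y)$. Hence, for $0<y\le1$,

$$\psi(y)\ln(r/y)\le\psi(1)\ln r+e/b.$$

Also, $\psi(y)/y=1/Q(y)-1\to0$ as $y\to\infty$. For each $\epsilon>0$, there is thus a constant $K_\epsilon>0$ with $\psi(y)\le\epsilon y+K_\epsilon$. For $1\le y\le r$, this gives

$$\psi(y)\ln(r/y)\le\epsilon r+K_\epsilon\ln r.$$

Consequently, $\sup_{0<y\le r}\psi(y)\ln(r/y)=o(r)$ as $r\to\infty$. If $R=0$ and $c>1$, then (31) is positive for all $y\in(0,r]$ once $r$ is large. So $\underline A=\infty$ on a set of positive measure, and **Proposition 2(b)** excludes an equilibrium. □
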